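# RECOVERING THE POSTERIOR FROM ITS WASSERSTEIN RISK

Claude

*Autonomous unpublished manuscript*

**Abstract.** A Bayesian Wasserstein barycenter minimizes the posterior expectation of $W_p^p$. We ask how much of the posterior this risk function retains, and answer for every $p\ge1$ and for arbitrary laws on absolutely continuous models in $\mathbb R^d$, $d\ge2$. If $p\ne2$, it retains everything: two posteriors that select the same estimators from every model space are equal. If $p=2$, it retains exactly the average location of the models and the scale-weighted law of their shapes. No smoothness, positivity or support condition is placed on the densities. As a consequence, for $p\neq2$, linear combinations of transport costs approximate every continuous functional on a compact set of such models.

*Keywords:* Bayesian learning, Wasserstein barycenter, Bayes risk, Fréchet function, random measures, identifiability.

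## 1. Introduction

Let $\Pi$ be a prior or posterior law on models, that is, on probability measures over $\mathbb R^d$. Backhoff-Veraguas, Fontbona, Rios and Tobar [4] proposed to select a model by minimizing the risk

$$V_p^\Pi(\mu)=\int W_p(\mu,m)^p\,\Pi(dm)\tag{1.1}$$

over a model space. A minimizer is a Wasserstein barycenter in the sense of [1, 10]. They compared this choice with the $L^2$, Kullback–Leibler and Hellinger losses. For each of those, the risk depends on $\Pi$, up to an additive constant, through one averaged function: the mean of $m(x)$, of $\log m(x)$ or of $\sqrt{m(x)}$. For $W_2$ on the line, the mean quantile function plays the same role. It is natural to ask which summary of the posterior underlies (1.1) in higher dimension.

Our main result, Theorem 2.3, is that for $d\ge2$ and $p\neq2$ this summary is the whole posterior. The theorem includes $p=1$ and the even exponents $p\ge4$. Our second result, Theorem 2.4, identifies the summary in the exceptional case $p=2$. It also characterizes the posteriors that give the same drift to the stochastic gradient method of [4]. Thus, on absolutely continuous models, the map $\Pi\mapsto V_p^\Pi$ is injective if and only if $d\geq2$ and $p\ne2$.

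The corresponding question for normed spaces is classical [15, 11, 8]. On a Hilbert space, the function $x\mapsto\mathbb E\|x-X\|^p$ determines the law of $X$ exactly when $p$ is not an even integer. For metric spaces the usual sufficient condition is strong negative type [12], and the identifiability result for distance profiles in [6] rests on it. However, $W_2^2$ is not of negative type when $d\ge2$ [14, Section 8.3]; see also [2] and the discussion in [3]. Work on isometries of Wasserstein spaces recovers a *single* measure from its distances to one-point or two-point measures [7, 16]. We know of no published result recovering a law on multivariate models from (1.1). The scale weighting in Theorem 2.4 has a finite-dimensional analogue in zonoid equivalence [13].

The proofs use test measures whose atoms lie at widely separated scales. Optimal transport then becomes a succession of cuts by half-spaces, as in the limit from Brenier's map to Knothe's map in [5]. Section 3 introduces these cuts. Section 4 shows that the *expected* first moments of the pieces determine the *law* of the shape. Sections 5 and 6 treat $p>1$ and $p=1$, respectively.

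We write $\mathcal W_p$ for the $p$-Wasserstein space over $\mathbb R^d$ and $\mathcal W_{p,ac}$ for its absolutely continuous elements. The notation $\Pi\in\mathcal W_p(\mathcal W_{p,ac})$ means that $\Pi$ is concentrated on $\mathcal W_{p,ac}$ and that (1.1) is finite. For a finite measure $\xi$, we denote its mass by $|\xi|$ and its image under a map $T$ by $T(\xi)$. If $X$ has law $\xi/|\xi|$, the *location*, *scale* and *shape* of $\xi$ are

$$b(\xi)=\mathbb EX,\qquad\sigma(\xi)=\mathbb E|X-b(\xi)|,\qquad S(\xi)=\mathrm{Law}\Big(\frac{X-b(\xi)}{\sigma(\xi)}\Big).$$

A homothety is a map $x\mapsto a+rx$ with $r>0$. Unless otherwise stated, $d\ge2$.

## 2. What the Wasserstein risk retains

**Definition 2.1.** Two laws $\Pi,\Pi'\in\mathcal W_p(\mathcal W_{p,ac})$ are *$p$-equivalent* if $V_p^\Pi$ and $V_p^{\Pi'}$ have the same minimizers over every set $\mathcal M\subseteq\mathcal W_{p,ac}$.

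**Lemma 2.2.** *$\Pi$ and $\Pi'$ are $p$-equivalent if and only if $V_p^\Pi-V_p^{\Pi'}$ is constant on $\mathcal W_p$.*

*Proof.* Sufficiency is clear. For necessity, call the risks $V,V'$. Two-point sets $\mathcal M$ show that they order $\mathcal W_{p,ac}$ in the same way. By continuity, $V(\mu)<V(\mu')$ implies $V'(\mu)\le V'(\mu')$ on all of $\mathcal W_p$.

Take $\mu_1,\mu_2\in\mathcal W_{p,ac}$ and $r>V(\mu_2)-V(\mu_1)\ge0$. Let $\mu^\varepsilon=(1-\varepsilon)\mu_1+\varepsilon\delta_{x_\varepsilon}$, where $\varepsilon|x_\varepsilon|^p=r$. The cost of moving a part of $m$ of mass $\varepsilon$ to $x_\varepsilon$ tends to $r$, uniformly over such parts. Hence $V(\mu^\varepsilon)\to V(\mu_1)+r$, and likewise for $V'$. It follows that $V'(\mu_2)-V'(\mu_1)\le r$. Let $r$ decrease, and then exchange $V$ and $V'$. ∎

We can now state the main results.

**Theorem 2.3.** *Let $d\ge2$, $1\le p<\infty$ and $p\ne2$. If $\Pi,\Pi'\in\mathcal W_p(\mathcal W_{p,ac})$ are $p$-equivalent, then $\Pi=\Pi'$.*

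*More generally, let $\Lambda$ be a finite signed measure on $\mathcal W_{p,ac}$ with $\int W_p(\delta_0,m)^p|\Lambda|(dm)<\infty$. If $\int W_p(\mu,m)^p\Lambda(dm)$ is the same for all finitely supported $\mu$, then $\Lambda=0$.*

For $p=2$, let $T_\mu^m$ denote the Brenier map from $\mu$ to $m$.

**Theorem 2.4.** *For $d\ge2$ and $\Pi,\Pi'\in\mathcal W_2(\mathcal W_{2,ac})$, the following are equivalent:*

1. *$\Pi$ and $\Pi'$ are $2$-equivalent.*
2. *$\int b\,d\Pi=\int b\,d\Pi'$, and $\int\sigma f(S)\,d\Pi=\int\sigma f(S)\,d\Pi'$ for all bounded Borel $f$.*
3. *$\int T_\mu^m\,\Pi(dm)=\int T_\mu^m\,\Pi'(dm)$ in $L^2(\mu)$ for all $\mu\in\mathcal W_{2,ac}$.*
4. *For all $\mu\in\mathcal W_{2,ac}$ and $\alpha\in(0,1)$, the laws $\alpha\Pi+(1-\alpha)\delta_\mu$ and $\alpha\Pi'+(1-\alpha)\delta_\mu$ have the same barycenter over $\mathcal W_2$.*

The signed form of Theorem 2.3, together with the Hahn–Banach and Riesz theorems, gives the following.

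**Corollary 2.5.** *Let $p\ne2$ and let $\mathcal K\subseteq\mathcal W_{p,ac}$ be compact. The functions $W_p(\mu,\cdot)^p$, with $\mu$ finitely supported, span a dense subspace of $C(\mathcal K)$.*

**Remark 2.6.** Both theorems fail for $d=1$, where (1.1) depends only on the separate laws of the quantiles of $m$. For example, let $\Pi$ be uniform on $\{N(0,1),N(0,4)\}$. Exchanging the right halves of the two quantile functions changes the shapes but leaves every $V^\Pi_p$ unchanged. Nor can absolute continuity simply be dropped: for even $p$, a law on Dirac masses is seen only through finitely many moments. We do not classify laws on singular models.

## 3. Invisible random measures

**3.1. Setting.** Fix a finite *signed* measure $\Lambda$ on a standard Borel space $\Omega$. We write $\mathsf E$ for integration against $\Lambda$. The terms "a.s.", "integrable" and "in measure" refer to $|\Lambda|$. A *random measure* is a Borel family $\xi$ of finite measures whose mass does not depend on $\omega\in\Omega$. We always assume $\xi\ll\lambda$, where $\lambda$ is either Lebesgue measure or surface measure on the unit sphere.

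Let $c_p(x,y)=|x-y|^p$ for $p\ge1$, and let $c_0(x,y)=-x\cdot y$. Denote by $\mathcal T_p$ the optimal transport cost for $c_p$ between measures of equal mass.

**Definition 3.1.** A random measure $\xi$ is *$p$-invisible* if $\int|y|^{\max(p,1)}d\xi$ is integrable and $\mathsf E\,\mathcal T_p(\mu,\xi)$ is the same for all finitely supported $\mu$ of mass $|\xi|$.

Taking $\mu$ to be a single atom shows that $\mathsf E\int y\,d\xi=0$ when $\xi$ is $0$-invisible.

A random element $X$ of a Polish space is *null under* an integrable weight $w\ge0$ if $\mathsf E[wf(X)]=0$ for all bounded Borel $f$. It suffices to test continuous $f$. The property is therefore preserved when $X$ converges in measure and $w$ converges in $L^1$. A sequence is null if all its finite subfamilies are.

**Lemma 3.2.** *Let $X$ be null under $w$, and let $w'\geq0$ be integrable and vanish where $w$ does. Suppose that on $\{w>0\}$, outside a negligible set, the value of $X$ determines those of $Y$ and $w'/w$. Then $Y$ is null under $w'$.*

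*Proof.* Disjoint analytic sets are separated by a Borel set [9, Theorem 14.7]. Hence $Y$ and $w'/w$ are Borel functions of $X$ on the set in question. Truncate $w'/w$ and apply dominated convergence. ∎

**3.2. Cuts and slices.** For $u\ne0$ and $0<a<|\xi|$, let $q(u,a;\xi)$ be the smallest $q$ with $\xi\{u\cdot x\le q\}=a$. The *cut* $(u,a)$, of *level* $q$, replaces $\xi$ by its restriction $\xi[u,a]$ to $\{u\cdot x>q\}$. If $\xi'\le\xi$ and $|\xi|-|\xi'|=\delta$, then

$$q(u,a;\xi)\le q(u,a;\xi')\le q(u,a+\delta;\xi),\qquad \xi'[u,a]\le\xi[u,a].\tag{3.1}$$

Disintegrate $\xi$ along $x\mapsto u\cdot x$ with respect to Lebesgue measure. By Lebesgue's differentiation theorem, for a.e. $r$ the resulting *slice* $\rho$ on $\{u\cdot x=r\}$ satisfies

$$\varepsilon^{-1}\xi|_{\{r+\varepsilon h<u\cdot x<r+\varepsilon h'\}}\longrightarrow(h'-h)\rho\quad\text{weakly as }\varepsilon\downarrow0,\text{ for all }h<h',\tag{3.2}$$

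and is absolutely continuous with respect to the corresponding slice of $\lambda$. We use slices only at such levels. A cut is *regular* if its level is of this kind and its slice is nonzero.

For uniformly distributed $a$, the level has the law of $u\cdot x$ under $\xi/|\xi|$. By Fubini's theorem, a finite sequence of cuts with fixed directions is therefore a.s. regular for Lebesgue-almost every choice of masses.

**Lemma 3.3.** *If $p=0$ or $p>1$, cuts preserve $p$-invisibility.*

*Proof.* Let $|u|=1$, let $q$ be the level of $(u,a)$, and put $\zeta=\xi-\xi[u,a]$. For finitely supported $\mu$ of mass $|\xi|-a$,

$$\mathcal T_p(\mu+a\delta_{-Lu},\xi)=\min_{\zeta'\le\xi,\ |\zeta'|=a}\Big\{\int c_p(-Lu,y)\,d\zeta'+\mathcal T_p(\mu,\xi-\zeta')\Big\}.\tag{3.3}$$

The last term has an integrable bound independent of $\zeta'$. Moreover $c_p(-Lu,y)=c_p(-Lu,0)+\kappa_Lg_L(y)$, where $\kappa_L\to\infty$ and $g_L(y)\to u\cdot y$ in $L^1(\xi)$ as $L\to\infty$. Comparing a minimizer $\zeta_L$ with $\zeta$ gives

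$$\int|u\cdot y-q|\,d|\zeta_L-\zeta|=\int u\cdot y\,d(\zeta_L-\zeta)\to0.$$

Here $|\zeta_L-\zeta|$ is the variation measure. It is dominated by $\xi$, which charges no hyperplane. Thus $\zeta_L\to\zeta$ in total variation, together with the relevant moments.

For two test measures $\mu,\mu'$, the difference of the costs (3.3) lies between the values of $\mathcal T_p(\mu,\xi-\zeta')-\mathcal T_p(\mu',\xi-\zeta')$ at the two minimizers. It therefore converges to $\mathcal T_p(\mu,\xi[u,a])-\mathcal T_p(\mu',\xi[u,a])$. Dominated convergence concludes the proof. ∎

In particular, if $\xi$ is $0$-invisible, then $\mathsf E$ annihilates the first moment of every piece produced by a sequence of cuts.

## 4. Recovering the law of the shape

**Theorem 4.1.** *Let $\lambda$ be Lebesgue measure with $d\ge2$, or surface measure on the unit sphere with $d\ge3$. If $\xi$ is $0$-invisible, then $S(\xi)$ is null under $\sigma(\xi)$.*

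In both cases a slice has an absolutely continuous projection in each direction not parallel to its normal. The proof is given after two propositions.

Until its last step, we assume that $\xi$ is supported in a fixed ball $\{|x|\le R\}$, and we write $y=x_d$. Fix $t$ such that the cut $(e_d,t)$ is a.s. regular. Let $q$ be its level, let $\nu$ be its slice, which we call the *floor*, and put $\xi_0=\xi[e_d,t]$.

Let $x^*$ be the maximum of $x_1$ on $\operatorname{supp}\nu$, and let $Z$ be the compact set where it is attained. A *weight for* a random open set $K$ is a random variable with values in $[0,2R]$ that equals

$$x^*-\frac1{\nu(K)}\int_Kx_1\,d\nu\qquad\text{on the event }\{Z\subseteq K\}.$$

**4.1. Weighing the floor.** A horizontal cut of mass $\varepsilon a$ raises a floor of mass $I$ by about $\varepsilon a/I$. If other cuts change $I$ in between, the successive heights add up. A thin wedge removed at the outset responds nonlinearly to this sum, which lets us pass from expectations to joint laws.

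**Proposition 4.2.** *Apply to $\xi_0$ a sequence of a.s. regular cuts $(u_j,t_j)$, $1\le j\le N$, with no $u_j$ parallel to $e_d$. Let $q_j$ be their levels, and put*

$$K_j=\bigcap_{1\le i\le j}\{u_i\cdot x>q_i\},\qquad I_j=\nu(K_j),\qquad K_0=\mathbb R^d.$$

*Then $(I_j/I_0)_{j\le N}$ is null under some weight for $K_N$.*

*Proof.* Put $K_{N+1}=K_N$, $\xi_j=\xi_0|_{K_j}$ and $\nu_j=\nu|_{K_j}$. Fix $\beta,\tau,a_0,\dots,a_{N-1}>0$, and set $a_N=a_{N+1}=1$.

*Step 1: two runs of cuts.* The *plain run* starts from $\xi_0$. For $j=0,\dots,N+1$ in turn, it performs the cut $(u_j,t_j)$ if $1\le j\le N$, and then the thin cut $(e_d,\varepsilon\tau a_j)$. The *marked run* is the same, preceded by the cut $(e_d-\varepsilon e_1,\varepsilon\beta)$.

Let $\varepsilon D_\varepsilon$ be the integral of $x_1$ over the last piece removed in the plain run, minus the same integral for the marked run. Then $|D_\varepsilon|\le2R\tau$, and $\mathsf ED_\varepsilon=0$ by Lemma 3.3.

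By (3.1), the marked measure stays below the plain one, which at stage $j$ is below $\xi_j$. By (3.1) and regularity, the level of $(u_j,t_j)$ in either run lies in $[q_j,q_j+O(\varepsilon)]$. We now find the limit of $D_\varepsilon$ for fixed $\omega$.

*Step 2: the case $I_N>0$.* Use the coordinate $h=(y-q)/\varepsilon$. By (3.2), $\varepsilon^{-1}\xi_0$ converges to $\nu\otimes dh$ on bounded ranges of $h>0$. In the limit the initial wedge is $\{0<h\le x_1-v\}$, and the $j$-th thin cut of the marked run reaches height $v_j-v$, where $v_{-1}=v$ and

$$\int(x_1-v)^+d\nu=\beta,\qquad\int_{v_{j-1}}^{v_j}\nu_j\{x_1<s\}\,ds=\tau a_j.\tag{4.1}$$

Indeed, the boundaries of all sets involved are $\nu\otimes dh$-negligible, and each level solves a monotone equation whose limit has a unique solution. This induction is valid for as long as $I_j>0$, and it applies equally without the wedge.

Let $\bar x$ be the mean of $x_1$ under $\nu_N/I_N$, and put

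$$G(s)=\int_{\{x_1>s\}}(x_1-\bar x)\,d\nu_N,\qquad 0\le G(s)\le2R\,\nu\{x_1>s\}.$$

The rescaled integrals over the last pieces tend to $\tau\bar x$ and $\int_{v_N}^{v_{N+1}}\int_{\{x_1<s\}}x_1\,d\nu_N\,ds$, respectively. By (4.1), $D_\varepsilon\to\int_{v_N}^{v_{N+1}}G(s)\,ds$.

*Step 3: the case $I_N=0$.* We claim that $D_\varepsilon\to0$. Let $\Delta\ge0$ be the plain measure minus the marked one, so that $|\Delta|=\varepsilon\beta$. Each cut deletes the part of $\Delta$ below the plain level and replaces it by an equal mass between the two levels. The two removed pieces differ in total variation by twice that mass.

Mass created by $(u_i,t_i)$ is dominated by the restriction of $\xi_{i-1}$ to $\{q_i\le u_i\cdot x\le q_i+O(\varepsilon)\}$. Let $\Sigma$ be the sum of these restrictions. The corresponding slices charge no horizontal hyperplane. So (3.2) gives

$$\Sigma\{|y-r|\le\delta_\varepsilon\}=o(\varepsilon)\quad\text{for every fixed }r\text{ and every }\delta_\varepsilon\to0.\tag{4.2}$$

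Let $l$ be the first index with $I_l=0$. By Step 2, the wedge and the thin cuts preceding $(u_l,t_l)$ lie in $\{y\le q+O(\varepsilon)\}$. This set has $\xi_l$-mass $o(\varepsilon)$. Hence, just after $(u_l,t_l)$, the measure $\Delta$ is at most $\Sigma$ plus a measure of mass $o(\varepsilon)$.

This property persists. For the cuts $(u_j,t_j)$ that is clear. At the $j$-th thin cut, $j\ge l$, we have $\Delta\le\xi_j$, and by (3.1) the plain level tends to the minimum of $y$ on $\operatorname{supp}\xi_j$. By (4.2), only $o(\varepsilon)$ of $\Delta$ is replaced. Applied to the last cut, this proves the claim.

*Step 4: integration over $\tau$.* By bounded convergence,

$$\mathsf E\Big[1_{\{I_N>0\}}\int_{v_N(\tau)}^{v_{N+1}(\tau)}G(s)\,ds\Big]=0.$$

By (4.1), each $v_j$ increases with $\tau$, and $v_{N+1}(\tau)\le v_N(2\tau)$. Therefore

$$\ell_\beta(s):=\int_0^\infty1_{\{v_N(\tau)<s\le v_{N+1}(\tau)\}}\frac{d\tau}\tau\le\log2.$$

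Since $\int_v^\infty G\le2R\beta$, Fubini's theorem yields

$$\mathsf E\Big[1_{\{I_N>0\}}\,\beta^{-1}\int_v^\infty G(s)\ell_\beta(s)\,ds\Big]=0.\tag{4.3}$$

Let $\beta\to0$. Then $v\to x^*$ and $\delta:=\nu\{x_1>v\}/I_N\to0$. With $B_j=\sum_{i\le j}a_i/I_i$, equation (4.1) gives $\tau B_j\le v_j-v\le\tau B_j/(1-\delta)$. Hence, uniformly in $s>v$,

$$\ell_\beta(s)\to\log\frac{B_{N+1}}{B_N}=\log\frac{2+A}{1+A},\qquad A=\sum_{j<N}a_j\frac{I_N}{I_j}.$$

The variables

$$w_\beta=1_{\{I_N>0\}}\,\beta^{-1}\int_v^\infty G(s)\,ds=1_{\{I_N>0\}}\,\beta^{-1}\int(x_1-v)^+(x_1-\bar x)\,d\nu_N$$

lie in $[0,2R]$, do not depend on the $a_j$, and tend to $x^*-\bar x$ on $\{Z\subseteq K_N\}$. A subsequential weak-$*$ limit $w$ in $L^\infty(|\Lambda|)$ is thus a weight for $K_N$, vanishing where $I_N=0$. From (4.3),

$$\mathsf E\Big[w\log\frac{2+A}{1+A}\Big]=0\qquad\text{for all }a_0,\dots,a_{N-1}>0.$$

Every Taylor coefficient of this function of $A$ at $0$ is nonzero. Expanding for $\sum_{j<N}a_j<1$, we find that all mixed moments of $(I_N/I_j)_{j<N}\in[0,1]^N$ vanish under $w\Lambda$. This vector is therefore null under $w$, and it determines $(I_j/I_0)_{j\le N}$. ∎

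**4.2. Cuts with feedback.** We can now prescribe how much of the floor is removed and observe the mass that this takes.

**Proposition 4.3.** *Fix directions $u_1,\dots,u_n$ not parallel to $e_d$. For almost every $0<s_1<\dots<s_n<1$, there are a.s. unique half-spaces $H_i=\{u_i\cdot x>c_i\}$ such that $K_i=H_1\cap\dots\cap H_i$ satisfies $\nu(K_i)=(1-s_i)|\nu|$. The vector $(\xi_0(K_i))_{i\le n}$ is null under some weight for $K_n$.*

*Proof.* Given $\omega$ and $s_1,\dots,s_{i-1}$, the level $c_i$ is a quantile of an atomless measure. It is unique except for countably many $s_i$. Fubini's theorem gives the first assertion.

Choose deterministic masses $t_{ik}\in[\delta,2\delta]$. At stage $i$, perform the cuts $(u_i,t_{i1}),(u_i,t_{i2}),\dots$, and stop after the first one that leaves a fraction at most $1-s_i$ of the floor. The procedure fails if the mass runs out. It can produce only finitely many sequences of cuts, and for almost every choice of the $t_{ik}$ all of them are a.s. regular.

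For each such sequence, the event that the procedure produces it is a function of its ratios $I_j/I_0$. On that event, the vector $A^\delta$ of masses remaining after each stage is deterministic. Summing Proposition 4.2 over these disjoint events shows that $A^\delta$ is null under a weight $w^\delta$ for the final region. We set $w^\delta=0$ in case of failure.

We show by induction that, for fixed $\omega$, stage $i$ succeeds for small $\delta$ and its final level tends to $c_i$. Fix $\gamma>0$. By uniqueness of $c_i$, there is $\gamma'\in(0,\gamma)$ such that

$$K_{i-1}\cap\{c_i+\gamma'<u_i\cdot x<c_i+\gamma\}$$

has positive $\nu$-measure. This set is open, so it has positive $\xi_0$-measure by (3.2). For small $\delta$, uniqueness and the induction hypothesis imply that no level below $c_i-\gamma$ stops the stage, and that every level above $c_i+\gamma'$ does. They also imply that more than $2\delta$ of mass remains in the displayed set when the stage begins, so that one cut cannot cross it. The stage therefore stops in $[c_i-\gamma,c_i+\gamma]$.

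Thus $A^\delta\to(\xi_0(K_i))_i$ a.s. Since $Z$ is compact, any subsequential weak-$*$ limit of $w^\delta$ is a weight for $K_n$. Passing to the limit against continuous test functions concludes the proof. ∎

**4.3. Reconstruction.**

*Proof of Theorem 4.1. Step 1: a null family.* Let $z(s)$ be the $s$-quantile of $x_1$ under $\nu/|\nu|$. Let $\varrho$ be the slice of $\nu/|\nu|$ on $\{x_1=z(s)\}$. For $k\in\mathbb R$, let $\rho_k$ be the slice of $\xi_0$ on $\{x_1+k(y-q)=z(s)\}$. For each $k$ and almost every $s$, these exist a.s. in the sense of (3.2), and $\varrho\ne0$. For $u\perp e_1$ and $a>0$, define

$$X_s(k,u,a)=\int(c-u\cdot x)^+d\rho_k,\qquad\text{where }c=c(u,a)\text{ solves }\int(c-u\cdot x)^+d\varrho=a.\tag{4.4}$$

Let $w(s)>0$ be $x^*$ minus the conditional mean of $x_1$ on $\{x_1>z(s)\}$ under $\nu$.

Fix $k_1\ge\dots\ge k_n$ and $u_1,\dots,u_n\perp e_1$. Apply Proposition 4.3 to $n$ successive pairs of directions

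$$e_1+k_ie_d,\qquad e_1+k_ie_d+\varepsilon u_i,$$

with respective targets $s_i$ and $s_i+\varepsilon a_i$. Let $\varepsilon\to0$ along a fixed sequence. This is allowed for almost all $s_1<\dots<s_n$ and $a_1,\dots,a_n$.

Above the floor, the half-spaces $\{x_1+k_i(y-q)>z(s_i)\}$ are nested, with boundaries at positive distance from each other. For small $\varepsilon$ they are thus the first half-spaces of the pairs. The second half-space of pair $i$ removes the set

$$\{0<x_1+k_i(y-q)-z(s_i)\le\varepsilon(c_\varepsilon-u_i\cdot x)\}.$$

Applying (3.2) to the floor gives $c_\varepsilon\to c(u_i,a_i)$. Applying it to $\xi_0$ shows that the removed mass, divided by $\varepsilon$, tends to $X_{s_i}(k_i,u_i,a_i)$. The final region eventually contains $Z$, so the weights tend to $w(s_n)$. Hence $(X_{s_i}(k_i,u_i,a_i))_i$ is null under $w(s_n)$ for almost all $s_1<\dots<s_n$. By continuity this holds for all $a_i>0$.

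As functions of $s$, these variables and weights are measurable for the topology of convergence in measure. They are thus approximately continuous at almost every $s$. At such a point we can let admissible tuples tend to $(s,\dots,s)$ with convergence in measure. Consequently, for any countable set $\mathcal C$ of slopes and almost every $s$,

$$\big(X_s(k,u,a):\ k\in\mathcal C,\ u\text{ and }a\text{ rational}\big)\quad\text{is null under }w(s).\tag{4.5}$$

*Step 2: the family determines the slices.* The quantities $X_s$ do not change when a homothety is applied to $\xi$. Normalize by the unique homothety that makes $\varrho$ a centered probability measure. Then $\varrho$ lives on $\{y=0\}$ and $\rho_k$ on $\{y>0\}$.

Fix $k$. By continuity, the rational values determine $X_s(k,u,a)$ for all $u,a$. For large $a$ we have $c=a$ and $X_s=a|\rho_k|-\int u\cdot x\,d\rho_k$. This determines the mass and first moments of $\rho_k$.

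Suppose $\rho_k\ne0$. Replacing $u$ by $u-Le_d$ does not change $c$, and as $L\to\infty$,

$$X_s(k,u-Le_d,a)+\int(u-Le_d)\cdot x\,d\rho_k=c|\rho_k|+\int(u\cdot x-Ly-c)^+d\rho_k\longrightarrow c|\rho_k|.$$

So $c(u,a)$ is determined. It takes every positive value, because $\varrho$ is centered. Thus $\int(c-u\cdot x)^+d\rho_k$ is known for all $c>0$. Replacing $(c,u)$ by $(-c,-u)$ and using the first moments, it is known for all $c$. By the Cramér–Wold theorem, the normalized $\rho_k$ is determined.

*Step 3: the slices determine the shape.* The projection of $\xi_0$ on the $(x_1,y)$-plane has a density. The substitution $x_1=z(s)-k(y-q)$ gives, for almost every $s$,

$$\xi_0=\int_{\mathbb R}(y-q)\rho_k\,dk.$$

Draw $\mathcal C=\{k_1,k_2,\dots\}$ independently from the Cauchy law. By the strong law and Fubini's theorem, we can fix a realization such that, for almost every $(s,\omega)$,

$$\frac1n\sum_{i\le n}\pi(1+k_i^2)(y-q)\rho_{k_i}\to\xi_0\quad\text{weakly}.$$

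Fix $s$ for which this holds a.s. and (4.5) holds. By Step 2, the family in (4.5) determines $S(\xi_0)$ outside a negligible set. It also determines $\sigma(\xi_0)/w(s)$: this ratio is invariant under homotheties, and $\xi_0$ determines $\nu$ by (3.2). By Lemma 3.2, $S(\xi_0)$ is null under $\sigma(\xi_0)$.

*Step 4: removing the truncations.* On the sphere, let $t\to0$ through regular values. In the Lebesgue case, drop the assumption of bounded support, and note that for probability measures

$$\mathcal T_0(\mu,m)=-b(\mu)\cdot b(m)+\sigma(m)\,\mathcal T_0(\mu,S(m)).\tag{4.6}$$

Since $\mathsf Eb(\xi)=0$, we may replace $(\Lambda,\xi)$ by $(\sigma(\xi)\Lambda,S(\xi))$. Cut a small mass $\alpha$ in each of the directions $\pm e_1,\dots,\pm e_d$. The result is $0$-invisible and, by Markov's inequality, supported in $[-1/\alpha,1/\alpha]^d$. Apply Step 3 to it with a regular $t<\alpha$. As $\alpha\to0$, we have $S(\xi_0)\to\xi$ in $W_1$ and $\sigma(\xi_0)\to1$ boundedly. ∎

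**4.4. The quadratic case.**

*Proof of Theorem 2.4.* Let $\Lambda=\Pi-\Pi'$. We have

$$W_2(\mu,m)^2=\int|x|^2d\mu+\int|x|^2dm+2\mathcal T_0(\mu,m).$$

By Lemma 2.2, condition (1) therefore says that $m$ is $0$-invisible. Theorem 4.1 and (4.6) show that this is equivalent to (2).

The identity $T_\mu^m=b(m)+\sigma(m)T_\mu^{S(m)}$ shows that (2) implies (3). The identity $\mathcal T_0(\mu,m)=-\int x\cdot T_\mu^m\,d\mu$ shows that (3) implies (1).

Clearly (1) implies (4). Conversely, the barycenters in (4) exist and are unique [10]. Call the common one $\mu_\alpha$. Its optimality among its own dilates, for both mixtures, gives $\mathsf E\,\mathcal T_0(\mu_\alpha,m)=0$. Comparison with $\mu$ gives $(1-\alpha)W_2(\mu_\alpha,\mu)^2\le\alpha V_2^\Pi(\mu)$. Letting $\alpha\to0$ yields (1). ∎

## 5. Exponents larger than one

Let $p>1$, $p\ne2$, and let $J(y)=|y|^{p-2}y$. Test measures concentrated near a point $x$ see $\xi$ through its image

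$$\xi^x:=J(\cdot-x)(\xi).$$

The map $J$ bends the flat face left by a cut, and the bent face reveals the location lost in Theorem 4.1.

A *bowl with axis* $v$, $|v|=1$, is a set $a+rJ(\{v\cdot y=1\})$ with $a\in\mathbb R^d$ and $r>0$. For a closed set $A$, let $A^+$ be the set of its points that lie on the boundary of an open ball disjoint from $A$. Area means $(d-1)$-dimensional Hausdorff measure. The following is proved in Appendix A.

**Lemma 5.1.** *Two bowls that meet in positive area have the same parameters $(a,r,v)$. For each closed $A$, only countably many bowls meet $A^+$ in positive area.*

*Proof of Theorem 2.3 for $p>1$.* By Lemma 2.2 it suffices to prove the signed statement. Take $\Omega=\mathcal W_{p,ac}$, so that $m$ is $p$-invisible. By Lemma 3.3, so is $\xi=m[u,t]$ for $|u|=1$ and $0<t<1$.

Uniformly for bounded $z$,

$$|x+\delta z-y|^p=|x-y|^p-p\delta\,z\cdot J(y-x)+o(\delta),$$

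and the difference quotients are bounded by a constant times $1+|y|^{p-1}$. Test against the images of a finitely supported measure under $z\mapsto x+\delta z$, and differentiate at $\delta=0$. This shows that $\xi^x$ is $0$-invisible. It is absolutely continuous, so $S(\xi^x)$ is null under $\sigma(\xi^x)$ by Theorem 4.1.

For almost every $(u,t,x)$, the following hold a.s.:

- the cut $(u,t)$ is regular, and its level $q$ differs from $u\cdot x$;
- no bowl with axis $\pm u$ meets $(\operatorname{supp}m^x)^+$ in positive area.

For the second property, Lemma 5.1 excludes only countably many $u$ for each $(m,x)$. The exceptional set of triples $(m,x,u)$ is a projection of a Borel set, hence universally measurable, so Fubini's theorem applies.

Fix such $(u,t,x)$ and let $B=J(\{u\cdot y=q-u\cdot x\})$. This is a bowl with axis $\pm u$ and parameter $a=0$. The support of $\xi^x$ lies on one side of $B$, and by regularity it meets $B$ in positive area. Thus $B$ meets $(\operatorname{supp}\xi^x)^+$ in positive area.

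No other bowl with axis $\pm u$ does so. Indeed, it meets $B$ in zero area, and

$$(\operatorname{supp}\xi^x)^+\setminus B\subseteq(\operatorname{supp}m^x)^+.$$

A homothety between two such realizations of $\xi^x$ must therefore map one bowl $B$ to the other. By Lemma 5.1 it fixes the origin. Since $J$ is homogeneous, $S(\xi^x)$ determines $\xi$ up to dilation about $x$. In particular, writing $b,\sigma,S$ for the location, scale and shape of $\xi$, it determines $S$, $(b-x)/\sigma$ and $\sigma^{p-1}/\sigma(\xi^x)$. Lemma 3.2 gives

$$\mathsf E\big[\sigma^{p-1}f(S)\,e^{i\zeta\cdot(b-x)/\sigma}\big]=0\qquad\text{for all }\zeta\in\mathbb R^d\text{ and bounded Borel }f.$$

For almost every $(u,t)$, this holds for almost every $x$. The left side is the Fourier transform, at $(\zeta,-\zeta\cdot x)$, of the image of $\sigma^{p-1}f(S)\Lambda$ under $(b/\sigma,1/\sigma)$. These frequencies are dense in $\mathbb R^{d+1}$, so that image is zero. Hence $(S,b,\sigma)$ is null under $\sigma^{p-1}$, and by Lemma 3.2, $\xi$ is null under $1$. Fix a suitable $u$ and let $t\to0$. Then $m$ is null under $1$, which means $\Lambda=0$. ∎

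## 6. The exponent one

For $p=1$ the proof of Lemma 3.3 does not apply, and $J$ becomes the radial projection $y\mapsto y/|y|$. We first treat measures on the sphere, and then recover the radial variable.

**6.1. Random measures on the sphere.**

**Proposition 6.1.** *Let $\eta$ be a $0$-invisible random measure, absolutely continuous with respect to surface measure on the unit sphere of $\mathbb R^d$, $d\ge2$. Then $\eta$ is null under $1$.*

*Proof.* For $d\ge3$, this follows from Theorem 4.1 and Lemma 3.2. Indeed, distinct spheres meet in zero area, so $S(\eta)$ determines $\eta$.

Let $d=2$, and identify points with angles. A cut removes an arc with prescribed center and mass. After any sequence of cuts, let $h(\vartheta)$ be the support function, in direction $\vartheta$, of the support of what remains. A further cut centered at $\vartheta$, with mass tending to $0$, shows that $\mathsf Eh(\vartheta)=0$. As $h$ is $1$-Lipschitz,

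$$\mathsf E\big[h'(\vartheta+)-h'(\vartheta-)\big]=0.\tag{6.1}$$

The jump is $2\sin\alpha$ if $\vartheta$ is the midpoint of a gap of the support with half-width $\alpha$, and is zero otherwise.

Cut masses $a_0,\dots,a_N$ with centers $\vartheta,\vartheta+\varphi_1,\dots,\vartheta+\varphi_N$, where $0<\varphi_1<\dots<\varphi_N<\pi$ are rational. Let $\alpha$ be the half-width of the first arc, and let $\eta_0$ be the measure left after that cut.

For almost every $\vartheta$ and almost all masses, a.s. the only possible gap of the final support centered at $\vartheta$ is the first arc. To see this, note that each endpoint of a gap is an endpoint of a cut arc or of a gap of $\operatorname{supp}\eta$. Two endpoints of the latter kind account for only countably many $\vartheta$. Under Lebesgue measure on the masses, the vector of half-widths has an absolutely continuous law. So in all other cases the endpoints sum to $2\vartheta$ modulo $2\pi$ only on a negligible set, unless they belong to the same arc. That arc must be the first one.

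Let $\mathcal B$ be the event that both $\vartheta\pm\alpha$ lie in $\operatorname{supp}\eta_0$. Define

$$M(\varphi)=\eta[\vartheta+\alpha,\ \vartheta+2\varphi-\alpha]\quad\text{for }\alpha<\varphi<\pi,\qquad M(\varphi)=0\quad\text{for }\varphi\le\alpha.$$

These arcs are nested, have centers $\vartheta+\varphi$, and share the endpoint $\vartheta+\alpha$. Put $A_j=a_1+\dots+a_j$. If cuts $1,\dots,j-1$ have not reached that endpoint, they lie inside the arc defining $M(\varphi_j)$. Cut $j$ then stops short of the endpoint if $A_j<M(\varphi_j)$, and passes it if $A_j>M(\varphi_j)$. The point $\vartheta-\alpha$ is farther than $\vartheta+\alpha$ from each of these centers. Hence (6.1) reads

$$\mathsf E\big[1_{\mathcal B}\sin\alpha\ 1_{\{M(\varphi_j)>A_j\text{ for all }j\}}\big]=0$$

for almost all increasing positive thresholds $A_j$. This includes $N=0$.

Since $M$ is nondecreasing, arbitrary thresholds can be replaced by their running maxima. Right-continuity in the thresholds then shows that $(M(\varphi))_{\varphi\in\mathbb Q\cap(0,\pi)}$ is null under $1_{\mathcal B}\sin\alpha$. On $\mathcal B$ it determines $\alpha=\inf\{\varphi:M(\varphi)>0\}$, and then $\eta_0$. By Lemma 3.2, for bounded continuous $f$ and $L>0$,

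$$\mathsf E\Big[1_{\mathcal B}\min\Big(\frac{a_0}{2\alpha},L\Big)f(\eta_0)\Big]=0.$$

Average over $a_0\in(0,\delta)$ and let $\delta\to0$. For almost every $\vartheta$, it is a.s. a Lebesgue point of the density of $\eta$, so $a_0/(2\alpha)\to\eta(\vartheta)$. If $\eta(\vartheta)>0$, the proportion of $a_0$ for which $\mathcal B$ holds tends to one, because $\alpha$ is asymptotically uniform and $\{\eta>0\}$ has density one at $\vartheta$. Thus $\mathsf E[\min(\eta(\vartheta),L)f(\eta)]=0$. Integrating over $\vartheta$ and letting $L\to\infty$ gives $\mathsf Ef(\eta)=0$. ∎

**6.2. The radial variable.** A light atom at $r\theta$ takes from a heavy atom at the origin the part of the ray beyond $r\theta$. This is visible in the radial projection of what remains.

*Proof of Theorem 2.3 for $p=1$.* Again $m$ is $1$-invisible. Write $m$ also for its density, and put

$$F(\theta,r)=\int_0^rm(s\theta)s^{d-1}ds.$$

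Draw pairs $(\theta_j,r_j)$ independently, with $\theta_j$ uniform on the sphere and $r_j$ an independent exponential variable. By the strong law, applied to a countable family of test functions, and by Fubini's theorem, we can fix a realization such that:

- $\theta_i\ne\pm\theta_j$ for $i\ne j$;
- a.s., each $\theta_j$ is a Lebesgue point of the $L^1(0,\infty)$-valued map $\theta\mapsto m(s\theta)s^{d-1}$;
- outside a negligible set, $(F(\theta_j,r_j))_{j\ge1}$ determines $m$.

It suffices to show that $(F(\theta_j,r_j))_{j\le n}$ is null under $1$ for each $n$.

Let $z_j=r_j\theta_j$ and $\mu_0=(1-n\varepsilon)\delta_0+\varepsilon\sum_{j\le n}\delta_{z_j}$. Since $d\ge2$, the level sets of a difference of distances to two distinct points are Lebesgue-negligible. Kantorovich duality therefore shows that the optimal plan between $\mu_0$ and $m$ is unique. It sends to the origin the restriction $\xi_\varepsilon$ of $m$ to a cell

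$$\mathcal V_\varepsilon=\{y:|y|-|y-z_j|\le\kappa_j\text{ for all }j\le n\}.$$

Here $|\kappa_j|<r_j$, because all cells have positive mass.

We claim that $\eta_\varepsilon=J(\xi_\varepsilon)$ is $0$-invisible. Let $\mu$ be finitely supported with mass $1-n\varepsilon$, and let $\mu^\delta$ be its image under $z\mapsto\delta z$. Obtain $\mu_\delta$ from $\mu_0$ by replacing the atom at the origin by $\mu^\delta$. Let $\zeta_\delta\le m$ be the part that an optimal plan sends to $\mu^\delta$.

The plan this induces for $\mu_0$ has excess cost $O(\delta)$. The excess is the integral of the duality gap, which is positive almost everywhere off the optimal cells. Hence $\zeta_\delta\to\xi_\varepsilon$ in total variation. The bounded quotient $\delta^{-1}(W_1(\mu_\delta,m)-W_1(\mu_0,m))$ lies between the values of

$$\delta^{-1}\Big(\mathcal T_1(\mu^\delta,\zeta)-\int|y|\,d\zeta\Big)$$

at $\zeta=\zeta_\delta$ and at $\zeta=\xi_\varepsilon$. Both tend to $\mathcal T_0(\mu,\eta_\varepsilon)$, since $|y-\delta z|=|y|-\delta z\cdot J(y)+o(\delta)$ for $y\neq0$. This proves the claim. By Proposition 6.1, $\eta_\varepsilon$ is null under $1$.

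The cell has the form $\{s\theta:0\le s\le\tau_\varepsilon(\theta)\}$, where

$$\tau_\varepsilon(\theta)=\min_{j\le n}\frac{r_j^2-\kappa_j^2}{2(\theta\cdot z_j-\kappa_j)^+}$$

is continuous with values in $(0,\infty]$, and $\tau_\varepsilon(\theta_j)<r_j$. By the Lebesgue point property, the density of $\eta_\varepsilon$ at $\theta_j$, computed over shrinking caps, is $F(\theta_j,\tau_\varepsilon(\theta_j))$. The vector of these values is thus null under $1$. It remains to show that they tend to $F(\theta_j,r_j)$ as $\varepsilon\to0$.

Fix $m$ and any subsequence along which each $\kappa_i$ converges, to $\kappa_i^*$ say. By Fatou's lemma, the open set

$$U=\bigcup_{i\le n}\{|y|-|y-z_i|>\kappa_i^*\}$$

has $m(U)=0$. The Lebesgue point property gives $m(s\theta_j)=0$ for almost every $s$ with $s\theta_j\in U$. Each function $s\mapsto s-|s\theta_j-z_i|$ is strictly increasing on $(0,r_j)$. So, with finitely many exceptions, every $s<r_j$ with $s\theta_j\notin U$ eventually satisfies $s\theta_j\in\mathcal V_\varepsilon$. Dominated convergence gives $F(\theta_j,\tau_\varepsilon(\theta_j))\to F(\theta_j,r_j)$, as required. ∎

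## Appendix A. Geometry of bowls

We prove Lemma 5.1. A bowl is a closed, connected, real-analytic hypersurface. A nonzero analytic function on a connected manifold has a negligible zero set. Hence two bowls that meet in positive area coincide near some point, and then everywhere by analytic continuation.

It remains to read the parameters from the set. We have

$$J(\{v\cdot y=1\})=\big\{(1+|z|^2)^{(p-2)/2}(v+z):z\perp v\big\}.$$

The asymptotic directions of this set form the unit sphere of $v^\perp$, which determines $\pm v$. The height in direction $v$ has exactly one critical point, at $z=0$. It is a strict minimum if $p>2$ and a strict maximum if $p<2$. This determines $v$ and the vertex $a+rv$ of the bowl. The principal curvatures at the vertex have absolute value $|p-2|/r\ne0$, which determines $r$, and hence $a$.

For the second assertion, we recall the standard proof that $A^+$ has $\sigma$-finite area. It is a countable union of sets $E$ with the following properties, for some $r>0$ and some unit vector $e$:

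- $E$ has diameter at most $r/2$;
- each $z\in E$ has an exterior ball $B(z+rn_z,r)$ with $|n_z|=1$ and $|n_z-e|\le1/4$.

For $z,z'\in E$ we get $n_z\cdot(z'-z)\le|z'-z|^2/(2r)\le|z'-z|/4$. By symmetry, $|e\cdot(z'-z)|\le|z'-z|/2$. Thus $E$ lies in a bounded Lipschitz graph and has finite area. Since distinct bowls meet in zero area, only countably many of them can meet $A^+$ in positive area. ∎
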